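# Simultaneous and almost sure limit laws for intermediate sample expectiles

Claude

*Autonomous unpublished manuscript*

**Summary.** Daouia, Girard and Stupfler (2018) proved that the sample expectile is asymptotically normal at one intermediate level, for Pareto-type tails of index γ < 1/2. We treat all levels from the mean up to an intermediate level at once. The data are i.i.d. with a finite moment of order above 2, and regular variation is replaced by the condition that the coefficient of variation of the excesses stays away from zero and infinity. The maximal Studentized error then has a Gumbel limit, normalized by one estimable length. This gives simultaneous confidence bands with asymptotically exact coverage. Under a mild extra condition on the top level, their width is minimax optimal, including the constant. For monotone level sequences with n(1−τₙ)/log log n → ∞, we also prove a law of the iterated logarithm that is uniform in the level. For Pareto-type tails, we find the necessary and sufficient condition for it to hold without Studentization.

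## 1 Introduction

Expectiles, introduced by Newey and Powell (1987), extend the mean by weighting squared deviations asymmetrically. Write $\psi_\tau(x)=|\tau-\mathbb 1\{x\le0\}|\,x$. The expectile $\xi_\tau$ of an integrable variable $Y$ is the root of $\theta\mapsto E\psi_\tau(Y-\theta)$. Given independent copies $Y_1,\dots,Y_n$, the least asymmetrically weighted squares (LAWS) estimator $\tilde\xi_\tau$ is the root of
$$\Psi_n(\tau,\theta)=\sum_{i=1}^n\psi_\tau(Y_i-\theta).$$

The theory of this estimator in the tail starts with Theorem 2 of Daouia, Girard and Stupfler (2018), on which their direct estimators of Value at Risk (VaR) and Marginal Expected Shortfall rest. It assumes:

**(P)** The survival function $\bar F$ of $Y$ is regularly varying with index $-1/\gamma$, where $0<\gamma<1/2$, and $E|\min(Y,0)|^{2+\delta}<\infty$ for some $\delta>0$.

If $\tau_n\to1$ and $n(1-\tau_n)\to\infty$, the theorem gives $Z_n(\tau_n)\xrightarrow{d}N(0,1)$, where
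$$Z_n(\tau)=\sqrt{\frac{n(1-\tau)}{V(\gamma)}}\left(\frac{\tilde\xi_\tau}{\xi_\tau}-1\right),\qquad V(\gamma)=\frac{2\gamma^3}{1-2\gamma}.\tag{1}$$

Later work covers mixing time series (Davison, Padoan and Stupfler, 2023) and short tails (Daouia, Padoan and Stupfler, 2024). Two kinds of uniformity in the level are known. Holzmann and Klar (2016) and Zwingmann and Holzmann (2020) treat fixed compact sets of levels. Daouia, Girard and Stupfler (2020), the closest work to ours, approximate $s\mapsto\tilde\xi_{1-(1-\tau_n)s}$, $0<s\le1$, by a Gaussian process under a second-order condition. Their remainder, once standardized, is controlled only up to a negative power of $s$. These results do not give the law of the largest standardized error between the centre and the tail. That law is what is needed to read a whole expectile plot, or to pick a level after seeing the data.

This paper makes three contributions.

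1. We obtain that law for a class that contains (P), light and short tails, and some discrete distributions outside every domain of attraction. No second-order or bias condition is used. The resulting bands need no estimate of $\gamma$, and their coverage converges uniformly over the class.
2. We show that, under a mild extra condition on the top level, these bands cannot be narrowed by a constant factor in the minimax sense.
3. We find the exact almost sure size of the error along monotone level sequences. Studentization makes a real difference here. The Studentized law of the iterated logarithm needs only $n(1-\tau_n)/\log\log n\to\infty$, whereas the law for $Z_n$ forces $n(1-\tau_n)$ to exceed a power of $\log n$.

The models for these results are the theorems of Eicker (1979), Jaeschke (1979) and Csáki (1977) on the standardized empirical distribution function. Calibrating a Gaussian maximum by the length of a curve goes back to Hotelling (1939), and Azaïs and Mercadier (2003) use it for smooth nonstationary processes. Our curve may have corners, so we prove the Gaussian limit directly. The proofs also borrow the hypercube method of Korostelev (1993) and the treatment of large observations in the self-normalized law of Griffin and Kuelbs (1989). We do not treat $\gamma\ge1/2$, serial dependence, or extrapolation beyond the sample.

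Section 2 describes the class of distributions. Section 3 gives the simultaneous limit law and the bands, and Section 4 the almost sure results. Proofs are in the Appendix.

## 2 Basic properties

Let $Y$ be nondegenerate, with distribution $F$, mean $\mu$, finite variance and right endpoint $x^*\le\infty$. For $u<x^*$, put
$$m(u)=E(Y-u)_+,\qquad v(u)=E(Y-u)_+^2,\qquad \chi(u)=\left\{\frac{v(u)\bar F(u)}{m(u)^2}-1\right\}^{1/2}.$$
Thus $\chi(u)$ is the coefficient of variation of $Y-u$ given $Y>u$. For $K\ge1$, let $\mathcal F(K)$ be the set of distributions such that
$$K^{-1}\le\chi(u)\le K\quad(\mu\le u<x^*),\qquad E|Y-\mu|^{2+1/K}\le K\,(E|Y-\mu|)^{2+1/K}.$$

For $1/2\le\underline\tau\le\tau<1$, define
$$L(\underline\tau,\tau)=\int_{\xi_{\underline\tau}}^{\xi_\tau}\frac{\{v(u)\bar F(u)-m(u)^2\}^{1/2}}{v(u)}\,du.\tag{2}$$
This is the length of the path traced by $(Y-u)_+/\sqrt{v(u)}$ on the unit sphere of $L^2(F)$.

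**Proposition 1.**

*(i) If $E|Y|^{2+\delta}<\infty$ for some $\delta>0$, and $\chi$ stays away from $0$ and $\infty$ near $x^*$, then $F\in\mathcal F(K)$ for some $K$. This covers every $F$ in a max-domain of attraction with index $\gamma\in(-\infty,1/2)$ and with $E|\min(Y,0)|^{2+\delta}<\infty$. In that case $\chi(u)^2\to1/(1-2\gamma)$ as $u\uparrow x^*$.*

*(ii) There are $c,C>0$, depending only on $K$, such that on $\mathcal F(K)$*
$$\bar F(\xi_\tau)\ge c(1-\tau),\qquad c\log\frac{1-\underline\tau}{1-\tau}\le L(\underline\tau,\tau)\le C\log\frac{1-\underline\tau}{1-\tau}.$$

*(iii) Under (P), $L(\underline\tau,\tau)\sim\frac12\sqrt{1-2\gamma}\,\log\{(1-\underline\tau)/(1-\tau)\}$ as this logarithm tends to infinity.*

Part (i) also covers geometric distributions, and the laws $P(Y=2^j)\propto2^{-\beta j}$, $j\ge0$, with $\beta>2$. These belong to no max-domain of attraction.

## 3 Simultaneous estimation of the expectile-based VaR

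Throughout, $I_n=[\underline\tau_n,\tau_n]\subset[1/2,1)$ and $L_n=L(\underline\tau_n,\tau_n)$. The main case is $\underline\tau_n=1/2$.

### 3.1 The maximal error

Let $\bar F_n,m_n,v_n$ be the empirical versions of $\bar F,m,v$, and let $\hat Q_n(\tau)^2=\sum_i\psi_\tau(Y_i-\tilde\xi_\tau)^2$. The Studentized error is
$$T_n(\tau)=\frac{\Psi_n(\tau,\xi_\tau)}{\hat Q_n(\tau)}=\frac{n}{\hat Q_n(\tau)}\int_{\xi_\tau}^{\tilde\xi_\tau}\{(2\tau-1)\bar F_n(y)+1-\tau\}\,dy.\tag{3}$$
It is the Wald statistic with the slope of $\Psi_n$ averaged between $\xi_\tau$ and $\tilde\xi_\tau$. This averaging is what allows $F$ to have atoms.

Let $\hat L_n$ be the value of $L_n$ at the empirical distribution. It is a finite sum of angles, because the vector $((Y_i-u)_+)_{i\le n}$ moves along a straight line between consecutive order statistics.

**Theorem 1.** *Fix $K$, and let $F\in\mathcal F(K)$, possibly depending on $n$. Assume that $n\bar F(\xi_{\tau_n})\to\infty$, which holds if $n(1-\tau_n)\to\infty$.*

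*(i) On a suitable probability space there are centred Gaussian processes $\mathbb G_n$, with $E\,\mathbb G_n(\tau)\mathbb G_n(\tau')=\operatorname{Corr}\{\psi_\tau(Y-\xi_\tau),\psi_{\tau'}(Y-\xi_{\tau'})\}$, such that for $\nu=1/(8K^2)$,*
$$\sup_{1/2\le\tau\le\tau_n}\{n\bar F(\xi_\tau)\}^{\nu}\,\frac{|T_n(\tau)-\mathbb G_n(\tau)|}{1+|\mathbb G_n(\tau)|}=O_P(1).$$

*(ii) If also $(1-\underline\tau_n)/(1-\tau_n)\to\infty$, then $\hat L_n/L_n\to1$ in probability and, for every real $z$,*
$$P\left\{\sup_{\tau\in I_n}T_n(\tau)^2\le2\log(\hat L_n/\pi)+2z\right\}\to\exp(-e^{-z}).$$

*(iii) If $F$ is fixed and satisfies (P), and $\underline\tau_n\to1$, then $T_n(\tau)=\{1+o_P(1)\}Z_n(\tau)$ uniformly on $I_n$.*

Parts (i) and (iii), with $\underline\tau_n=\tau_n$, give Theorem 2 of Daouia et al. (2018). Part (ii) is asserted for $T_n$ only, since a factor $1+o_P(1)$ can matter at that precision.

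### 3.2 Confidence bands

For $\alpha\in(0,1)$, set
$$\mathcal B_n(\tau)=\{\theta:|\Psi_n(\tau,\theta)|\le\hat x_n\hat Q_n(\tau)\},\qquad \hat x_n=\left[2\log\frac{\hat L_n}{-\pi\log(1-\alpha)}\right]_+^{1/2}.$$
The function $\Psi_n(\tau,\cdot)$ is decreasing and piecewise linear, so $\mathcal B_n(\tau)$ is an explicit interval containing $\tilde\xi_\tau$. Since $F$ may depend on $n$ in Theorem 1, the next result is immediate.

**Corollary 1.** *If $n(1-\tau_n)\to\infty$ and $(1-\underline\tau_n)/(1-\tau_n)\to\infty$, then for every $K$,*
$$\sup_{F\in\mathcal F(K)}\left|P_F\{\xi_\tau\in\mathcal B_n(\tau)\text{ for all }\tau\in I_n\}-(1-\alpha)\right|\to0.$$

The band does not use $K$. As usual with Gumbel limits, convergence may be slow, and we make no finite-sample claim.

### 3.3 Optimality of the width

For a distribution $G$, let $s_G(\tau)^2=E_G\psi_\tau(Y-\xi_\tau(G))^2$. We measure the width of an interval $J$ in standard errors by
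$$w_G(\tau,J)=\frac{\sqrt n}{s_G(\tau)}\int_J\{(2\tau-1)\bar G(y)+1-\tau\}\,dy.$$
For a fixed $G$ satisfying (P), with $\tau\to1$ and $J$ within $o(\xi_\tau)$ of $\xi_\tau$, this is equivalent to $\sqrt{n(1-\tau)/V(\gamma)}\,|J|/\xi_\tau$.

**Theorem 2.** *Let the levels satisfy the conditions of Corollary 1. Fix $F\in\mathcal F(K)$, compute $L_n$ under $F$, and put $\mathcal N=\{G:1/2\le dG/dF\le2\}$. Then $\mathcal N\subset\mathcal F(K')$ for some $K'$, and the following hold.*

*(i) If $n(1-\tau_n)/\log L_n\to\infty$, then under $P_G$, uniformly in $\tau\in I_n$ and $G\in\mathcal N$,*
$$w_G(\tau,\mathcal B_n(\tau))=\{2+o_P(1)\}\sqrt{2\log L_n}.$$

*(ii) For any data-based intervals $J_n(\tau)$ and any $\varepsilon\in(0,2)$,*
$$\inf_{G\in\mathcal N}P_G\left\{\xi_\tau(G)\in J_n(\tau)\text{ and }w_G(\tau,J_n(\tau))\le(2-\varepsilon)\sqrt{2\log L_n}\text{ for all }\tau\in I_n\right\}\to0.$$

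The alternatives used to prove (ii) coincide with $F$ near $x^*$. They therefore satisfy (P) whenever $F$ does.

## 4 Almost sure behaviour

Write $\lambda_n=\log\log n$ and $k_n=n(1-\tau_n)$. We use the following condition.

**(M)** The sequences $\underline\tau_n$, $\tau_n$, $n(1-\underline\tau_n)$ and $k_n$ are eventually nondecreasing, $k_n/\lambda_n\to\infty$, and the limit
$$\kappa=\lim_{n\to\infty}\frac1{\lambda_n}\log\left\{1+\log\frac{1-\underline\tau_n}{1-\tau_n}\right\}\in[0,1]$$
exists.

A single level gives $\kappa=0$. The range $[1/2,\tau_n]$, with $k_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$, gives $\kappa=1$.

**Theorem 3.** *Let $F\in\mathcal F(K)$ be fixed and assume (M). For either sign, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{\tau\in I_n}\frac{\pm T_n(\tau)}{\sqrt{2\lambda_n}}=\sqrt{1+\kappa}.$$

With the deterministic normalization (1), overestimation and underestimation behave differently.

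**Theorem 4.** *Assume (P), (M) and $\underline\tau_n\to1$. Almost surely,*
$$\limsup_{n\to\infty}\ \sup_{\tau\in I_n}\frac{-Z_n(\tau)}{\sqrt{2\lambda_n}}=\sqrt{1+\kappa}.$$
*With $Z_n$ in place of $-Z_n$, the limit superior is almost surely $\sqrt{1+\kappa}$ if*
$$\sum_n\bar F\left(\xi_{\tau_n}\sqrt{k_n\lambda_n}\right)<\infty,\tag{4}$$
*and almost surely infinite otherwise.*

For example, if $\bar F(x)\sim Cx^{-1/\gamma}$ and $k_n=(\log n)^\beta$ with $\beta>0$, then (4) holds exactly when $\beta\ge2\gamma/(1-2\gamma)$. Theorem 3 allows every $\beta>0$. At a single level, Theorem 4 is an expectile counterpart of the law of Haeusler and Mason (1987) for sums of extreme values.

## Appendix: proofs

Positive constants $c,C$ depend only on $K$, except under (P), where they may depend on $F$. By affine equivariance we take $EY=0$ and $EY_+=1$. Under (P), this changes $Z_n$ by a factor tending to 1 and does not affect (4). Now $E|Y|^{2+1/K}\le C$ and $1\le v(0)\le C$.

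Norms and inner products are those of $L^2(F)$, and $\bar\Phi$ is the standard normal survival function. Put $\nu=1/(8K^2)$ and $r=2+2\nu$.

We use Bernstein's maximal inequality and Kolmogorov's exponential bounds (Stout, 1974, Theorem 5.2.2). The latter state the following. If a sum of independent centred terms has variance $\varsigma^2$, each term is bounded by $\epsilon\varsigma$, $z\to\infty$ and $\epsilon z\to0$, then the sum exceeds $z\varsigma$ with probability $\exp[-\{1+o(1)\}z^2/2]$.

### A.1 The curve of excesses

On $[0,x^*)$, define $p=m^2/v$, $\sigma=v/m$ and $\ell(u)=\int_0^u\chi/\sigma$. Then
$$m=p\sigma,\qquad v=p\sigma^2,\qquad \bar F=(1+\chi^2)p,\qquad L(\underline\tau,\tau)=\ell(\xi_\tau)-\ell(\xi_{\underline\tau}).$$
A dot denotes differentiation in $\ell$. Since $v'=-2m$ and $m'=-\bar F$ almost everywhere,
$$\dot u=\sigma/\chi,\qquad \dot v/v=-2/\chi,\qquad \dot p/p=-2\chi,\qquad \dot\sigma/\sigma=\chi-1/\chi.\tag{5}$$
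As $v$ vanishes at $x^*$, the map $\ell$ is onto $[0,\infty)$. Denote its inverse by $u_\ell$.

We use $\tau$, $u=\xi_\tau$ and $\ell$ interchangeably to label a level. Set $a=2\tau-1$, $b=1-\tau$, $s=s_F(\tau)$ and
$$\varphi_\ell(y)=\frac{(y-u)_+}{\sqrt v},\qquad g_\ell(y)=\psi_\tau(y-u)=a(y-u)_++b(y-u),\qquad f_\ell=\frac{g_\ell}{s}.$$

**Lemma 1.** *The following hold for all $\ell,t\ge0$.*

*(a) $\sigma\le C(1+u)$, $b(1+u)\le Cm$, $b\le Cp$, and $c\le-\dot b/b\le C$ almost everywhere.*

*(b) $v/4\le s^2\le Cv$ and $|s/\sqrt v-1|+\|f_\ell-\varphi_\ell\|\le C\sqrt p$.*

*(c) The integrals over $[u,x^*)$ of $\bar F^{1/2-\nu}$, $\bar F^{1-\nu}$ and $mp^{-\nu}$ are at most $C\sqrt v\,p^{-\nu}$, $Cmp^{-\nu}$ and $Cvp^{-\nu}$, respectively.*

*(d) $(u_{\ell+t}-u_\ell)\bar F(u_{\ell+t})^{1/2}\le Cv(u_\ell)^{1/2}e^{-ct}$.*

*(e) For $t\le1$, both $|f_{\ell+t}|$ and $|\dot f_{\ell+t}|$ are bounded by*
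$$H_\ell(y)=C\{\varphi_\ell(y)+p^{-1/2}\mathbb 1\{y>u\}+1+|y|\}.$$
*Moreover $\|H_\ell\|\le C$, $EH_\ell^r\le Cp^{1-r/2}$, and $-C(1+|y|)\le f_\ell(y)\le2\varphi_\ell(y)+C(1+|y|)$.*

*(f) $\|\varphi_\ell\mathbb 1\{\cdot>u_{\ell+t}\}\|+|\langle f_\ell,f_{\ell+t}\rangle|\le Ce^{-ct}$.*

*(g) The derivative $\dot\varphi_\ell=(\varphi_\ell-p^{-1/2}\mathbb 1\{\cdot>u\})/\chi$ has norm 1 and is orthogonal to $\varphi_\ell$. Also $\|\varphi_{\ell+t}-\varphi_\ell\|\ge c\min(t,1)$.*

*Proof.* (a) The first bound follows from $\sigma'=\chi^2-1$ and $\sigma(0)=v(0)$. The expectile equation $am=bu$ gives $b=m/(u+2m)$. Since $\max(1,u)\le u+2m\le u+2$, the next two bounds follow. Differentiating,
$$-\frac{\dot b}{b}=\frac{(1+\chi^2)u+\sigma}{\chi\,(u+2m)},$$
and $m\le\sigma\le C(1+u)$ gives the last.

(b) We have $s^2\ge\tau^2v$. By (a),
$$\|g_\ell-(\cdot-u)_+\|\le2b\sqrt v+b\|\cdot-u\|\le Cm=C\sqrt{pv}.$$
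The claims follow.

(c) Change variable to $\ell$. The three integrands become at most $C$ times $\sqrt v\,p^{-\nu}$, $mp^{-\nu}$ and $vp^{-\nu}$. By (5), each of these has logarithmic derivative at most $-1/K+2\nu K=-3/(4K)$.

(d) By (5), both $\sqrt v$ and $\sqrt p$ decay at rate at least $1/K$. Since $\dot u\le K\sqrt{v/p}$,
$$(u_{\ell+t}-u_\ell)\,p(u_{\ell+t})^{1/2}\le Kte^{-t/K}v(u_\ell)^{1/2}.\tag{6}$$

(e) Equation (5) also gives $u_{\ell+t}-u_\ell\le\sigma(u_\ell)e^{2Kt}$. Together with (6), this yields $\bar F(u+z\sigma)\le Cp\,z^{-2-4\nu}$ for $z\ge1$. Hence $E(Y-u)_+^r\le Cp\sigma^r$, which proves the moment bounds. Next,
$$\dot g_\ell(y)=-\dot b\,|y-u|-(\sigma/\chi)(a\mathbb 1\{y>u\}+b).$$
By (a), $b|y-u|+b\sigma\le Cm(1+|y|)$. In particular $|\dot s|\le\|\dot g_\ell\|\le Cs$. The pointwise bounds follow, because $v,p,\sigma$ change by bounded factors over a unit interval of $\ell$.

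(f) Hölder's inequality and (e) give
$$\|H_\ell\mathbb 1\{\cdot>u_{\ell+t}\}\|\le C\{p(u_{\ell+t})/p(u_\ell)\}^{1/2-1/r}\le Ce^{-ct}.$$
This bounds the first term, and also $|\langle f_\ell,\varphi_{\ell+t}\rangle|$. Now apply (b) at $\ell+t$.

(g) The derivative and its two properties follow from (5), $E\varphi_\ell=\sqrt p$ and $\bar F/p=1+\chi^2$. Taking the inner product with $\mathbb 1\{\cdot>u_\ell\}$ gives
$$\|\varphi_\ell-\varphi_{\ell+t}\|\ge\frac{p(u_\ell)^{1/2}-p(u_{\ell+t})^{1/2}}{\bar F(u_\ell)^{1/2}}\ge\frac{1-e^{-t/K}}{\sqrt{1+K^2}}.\qquad\square$$

*Proof of Proposition 1.* (i) Take $u_0$ close to $x^*$. On $[\mu,u_0]$, the mean excess is bounded above and below, and
$$\bar F(u_0)\operatorname{Var}(Y\mid Y>u_0)\le\operatorname{Var}(Y\mid Y>u)\le EY^2/\bar F(u_0).$$
So $\chi$ is bounded above and below on $[\mu,x^*)$, and a large $K$ works.

In a domain of attraction with $\gamma<1/2$, the right tail has a moment of order above 2, and $v\bar F/m^2\to2(1-\gamma)/(1-2\gamma)$. This is Karamata's theorem for $\gamma\ne0$, and Theorem 1.2.2 of de Haan and Ferreira (2006) for $\gamma=0$.

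(ii) This follows from Lemma 1(a).

(iii) Under (P), Karamata's theorem, $am=bu$ and Lemma 1(b) give, as $\tau\to1$,
$$\bar F(u)\sim(\gamma^{-1}-1)b,\qquad s^2\sim v\sim\frac{2\gamma}{1-2\gamma}\,bu^2.\tag{7}$$
Integrating $d\ell=-d\log p/(2\chi)$ gives the result. ∎

### A.2 The Gaussian maximum

Let $W$ be a Brownian motion, and put
$$X(\ell)=v(u)^{-1/2}\int_u^{x^*}W(\bar F(y))\,dy.$$
This is the image of $\varphi_\ell$ under the isometry sending $\mathbb 1\{\cdot>y\}$ to $W(\bar F(y))$. Its paths are locally absolutely continuous, with derivative $\dot X=\{X-W(\bar F(u))/\sqrt p\}/\chi$. By Lemma 1(g), $X(\ell)$ and $\dot X(\ell)$ are independent standard normal variables.

**Lemma 2.** *For $x>0$ and an interval $I\subset[0,\infty)$ of length $h$,*
$$P(\sup_I|X|>x)\le2\bar\Phi(x)+(h/\pi)e^{-x^2/2}.\tag{8}$$
*As $x\to\infty$, the left side is equivalent to $(h/\pi)e^{-x^2/2}$, uniformly over $F\in\mathcal F(K)$ and intervals with $1\le h\le x^3$.*

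*Proof.* If $X$ starts at or below $x$ and exceeds $x+\delta$ on $I$, then $\int_I\dot X_+\mathbb 1\{x<X<x+\delta\}\ge\delta$. The integral has mean at most $h\delta e^{-x^2/2}/(2\pi)$. Markov's inequality, $\delta\downarrow0$ and symmetry give (8), which is Rice's bound.

For the lower bound, fix $\eta>0$ and an integer $J\ge1$. Take a grid $(t_i)$ in $I$ of mesh $\eta/x$. Write $X_i=X(t_i)$, $\rho_{ij}=EX_iX_j\ge0$ and $\zeta_{ij}=X_j-\rho_{ij}X_i$. The events
$$\{\pm X_i>x,\ \pm X_i>|X_j|\text{ for all }j\ne i\}$$
are disjoint. Since $(\zeta_{ij})_j$ is independent of $X_i$, each has probability at least $\bar\Phi(x)P_i$, where
$$P_i=P\{-(1+\rho_{ij})x<\zeta_{ij}<(1-\rho_{ij})x\text{ for all }j\ne i\}.$$

There are $O(x^4)$ grid points, and each lower constraint fails with probability at most $\bar\Phi(x)$. By Lemma 1(g), the $j$th upper constraint fails with probability at most
$$\bar\Phi(x\|\varphi_{t_i}-\varphi_{t_j}\|/2)\le\bar\Phi\{c\min(\eta|i-j|,x)\}.$$
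So the lower constraints, and the upper ones with $|i-j|>J$, together fail with probability at most $2\sum_{j>J}\bar\Phi(c\eta j)+o(1)$.

Call $i$ regular if the window $[t_i-J\eta/x,t_i+J\eta/x]$ lies in $I$, and $-\log\bar F(u_t)$ increases by at most $x^{-1/2}$ across it. This monotone function increases by at most $Ch$ across $I$. Hence only $O(Jh\sqrt x)=o(hx)$ indices are irregular.

On a regular window, $\bar F$, $p$ and $\chi$ change by factors $1+o(1)$. The formula in Lemma 1(g) then gives $\|\dot\varphi_t-\dot\varphi_{t_i}\|=o(1)$ there, uniformly. Thus, for $|j|\le J$,
$$x^2(1-\rho_{i,i+j})\to j^2\eta^2/2,\qquad x\zeta_{i,i+j}-j\eta\dot X(t_i)\to0\ \text{ in mean square}.$$
The remaining constraints therefore hold with probability tending to $P(|\dot X(t_i)|<\eta/2)$. Summing over regular indices and both signs,
$$\liminf_{x\to\infty}\frac{P(\sup_I|X|>x)}{he^{-x^2/2}}\ge\frac{2}{\eta\sqrt{2\pi}}\left\{1-2\bar\Phi(\eta/2)-2\sum_{j>J}\bar\Phi(c\eta j)\right\}.$$
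Let $J\to\infty$ and then $\eta\to0$. The right side tends to $1/\pi$. ∎

**Lemma 3.** *Fix $z$, and let $x^2=2\log(L/\pi)+2z$. As $L\to\infty$, $P(\sup_I|X|\le x)\to\exp(-e^{-z})$, uniformly over $F\in\mathcal F(K)$ and intervals $I\subset[0,\infty)$ of length $L$.*

*Proof.* Divide $I$ into $\lfloor L/(x^2+x)\rfloor$ blocks of length $x^2$, each followed by a gap of length $x$, and a remainder. By (8), the probability that $|X|$ exceeds $x$ on the gaps or the remainder tends to zero.

Consider a block whose gap ends at $\ell^\circ$, and write $u^\circ=u_{\ell^\circ}$. On this block, set
$$X^\circ(\ell)=v(u)^{-1/2}\int_u^{u^\circ}\{W(\bar F(y))-W(\bar F(u^\circ))\}\,dy.$$
Different blocks use disjoint increments of $W$, so these processes are independent. Also,
$$X(\ell)-X^\circ(\ell)=\frac{v(u^\circ)^{1/2}X(\ell^\circ)+(u^\circ-u)W(\bar F(u^\circ))}{v(u)^{1/2}}.$$
By (5) and Lemma 1(d), this is bounded on the block by $Ce^{-cx}(|N_1|+|N_2|)$, with $N_1,N_2$ standard normal. The bound exceeds $x^{-2}$ with probability $o(e^{-x^2})$, so with probability tending to one it does so on no block.

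By Lemma 2, on each block $\sup|X^\circ|$ exceeds $x\pm x^{-2}$ with probability $\{1+o(1)\}x^2e^{-z}/L$, uniformly. Independence completes the proof. ∎

### A.3 Proof of Theorem 1

Let $\Gamma_n$ be the empirical distribution function of $n$ uniform variables. Csörgő, Csörgő, Horváth and Mason (1986) construct Brownian bridges $B_n$ such that, for $0<\nu<1/4$,
$$|\sqrt n\{\Gamma_n(t)-t\}-B_n(t)|\le O_P(1)\,n^{-\nu}\{t(1-t)\}^{1/2-\nu}\tag{9}$$
uniformly on $[1/n,1-1/n]$. The bound extends to $(0,1)$ by Brownian scaling, symmetry, and the identity $P\{\sup_t\Gamma_n(t)/t>z\}=1/z$ for $z\ge1$.

We also have, uniformly on $(0,1)$,
$$|\Gamma_n(t)-t|\le O_P(1)\,n^{-\nu}\{t(1-t)\}^{1-\nu}.\tag{10}$$
Indeed, the same identity handles $t\le1/n$. Doob's inequality for the reverse martingale $\Gamma_n(t)/t$ gives $E\sup_{t\ge2^j/n}|\Gamma_n(t)/t-1|\le2^{1-j/2}$. Sum these bounds with weights $2^{j\nu}$, and use symmetry for $t>1/2$.

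Generate the sample by the quantile transform, so that $\bar F_n(y)=\Gamma_n(\bar F(y)-)$. Enlarge the space so that $B_n(t)=W(t)-tW(1)$. The random factors in (9) and (10) do not depend on $F$. All stochastic orders below are therefore uniform in $F$ and in $\tau\in[1/2,\tau_n]$.

**Part (i).** Put $k=np(u)$, which is comparable to $n\bar F(u)$. Recall that $m(u)=\int_u^\infty\bar F$ and $v(u)=2\int_u^\infty m$. Then (10) and Lemma 1(c) give, for all $u\in[0,x^*)$,
$$\bar F_n/\bar F,\quad m_n/m,\quad v_n/v\ =\ 1+O_P(k^{-\nu}).\tag{11}$$
The moment condition and (10) give $n^{-1}\sum Y_i^2-EY^2=O_P(n^{-\nu})$. The sample mean satisfies $\bar Y=O_P(n^{-1/2})$.

Write $S=\Psi_n(\tau,u)$ and $Q^2=\sum_ig_\ell(Y_i)^2$. Then
$$S=n\{a(m_n-m)+b\bar Y\}=O_P(nmk^{-\nu}),$$
$$Q^2=nav_n+b^2\sum_i(Y_i-u)^2=ns^2\{1+O_P(k^{-\nu})\}.$$

With probability tending to one, at all these levels, $\Psi_n(\tau,\cdot)$ decreases at rate at least $n\bar F_n(u_{\ell+1})/2\ge cnp$ on $(-\infty,u_{\ell+1}]$. Since $u_{\ell+1}-u\ge c\sigma$ and $S=o_P(np\sigma)$,
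$$\tilde\xi_\tau-u=O_P(\sigma k^{-\nu}).\tag{12}$$

The differences $\psi_\tau(Y_i-u)-\psi_\tau(Y_i-\tilde\xi_\tau)$ have a common sign, have modulus at most $|\tilde\xi_\tau-u|$, and sum to $S$. Consequently
$$|\hat Q_n(\tau)-Q|^2\le|\tilde\xi_\tau-u|\,|S|.\tag{13}$$
It follows that
$$\hat Q_n(\tau)=\sqrt n\,s\{1+O_P(k^{-\nu})\}.\tag{14}$$

Define
$$N_n=\int_{\mathbb R}B_n(\bar F(y))\,dy,\qquad \mathbb G_n(\tau)=\frac1s\left\{a\int_u^{x^*}B_n(\bar F(y))\,dy+bN_n\right\}.$$
By Hoeffding's covariance formula, $\mathbb G_n$ has the stated covariance and $N_n\sim N(0,EY^2)$. Since $(2+1/K)(1/2-\nu)>1$, we have $\int(F\bar F)^{1/2-\nu}\le C$. So (9) and Lemma 1(a)–(c) give
$$S/(\sqrt n\,s)=\mathbb G_n(\tau)+O_P(k^{-\nu}).$$
Together with (14), this proves (i).

**Part (ii).** By Proposition 1, $L_n\to\infty$. Let $x^2=2\log(L_n/\pi)+2z$. Since $s\mathbb G_n=a\sqrt v\,X-amW(1)+bN_n$, Lemma 1(a) and (b) give
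$$|\mathbb G_n-X|\le C\sqrt p\,\{|X|+|W(1)|+|N_n|\}.$$

In the $\ell$ scale, $I_n$ has length $L_n$. On its two end pieces of length $x$, (8) gives $\sup|X|=O_P(\sqrt{\log x})$. By (i), the same holds for $T_n$.

On the rest of $I_n$, (5) gives $p\le e^{-cx}$ and $k\ge e^{cx}$. There, $\sup|T_n-X|=O_P(xe^{-cx})=o_P(1/x)$. Lemma 3 now proves the limit law with $L_n$ in place of $\hat L_n$.

By (11) and $\chi\ge1/K$, the ratio of the empirical to the true integrand in (2) tends to 1 in probability, uniformly for $0\le\ell\le\ell(\xi_{\tau_n})+1$. By (12), the endpoints move by $o_P(1)$ in the $\ell$ scale. Any part of the empirical integral below zero is at most $|\bar Y|v_n(0)^{-1/2}=o_P(1)$, since $\tilde\xi_\tau\ge\bar Y$. Hence $\hat L_n/L_n\to1$ in probability, which completes (ii).

**Part (iii).** By (12) and Lemma 1(a), $\tilde\xi_\tau/\xi_\tau\to1$ in probability, uniformly on $I_n$. By (7), (11) and regular variation, the integrand in (3) is $\{1+o_P(1)\}b/\gamma$. Now use (7) and (14). ∎

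### A.4 Proof of Theorem 2

For $G\in\mathcal N$, the conditional laws given $Y>u$ under $G$ and $F$ have density ratio in $[1/4,4]$. Their coefficients of variation thus differ by a factor of at most 8. The mean of $G$ lies in $[-2,2]$, and $\chi$ is bounded above and below on $[-2,0]$, as in Proposition 1(i). The mean absolute deviation of $G$ is at least $1/2$, and its moment of order $2+1/K$ is bounded. So $\mathcal N\subset\mathcal F(K')$.

**Part (i).** Apply Section A.3 under $G$. The extra condition gives $|S|+\hat x_n\hat Q_n(\tau)=o_P(np\sigma)$. The argument for (12) then places $\mathcal B_n(\tau)$ in $(-\infty,u_{\ell+1}]$, where $\bar F_n/\bar G\to1$ uniformly in probability by (10). By construction,
$$n\int_{\mathcal B_n(\tau)}(a\bar F_n+b)=2\hat x_n\hat Q_n(\tau).$$
Now use (14), noting that replacing $F$ by $G$ changes $\log L_n$ by $O(1)$.

**Part (ii).** Write $L=L_n$ and $h=z\sqrt{2\log L}$, with $1-\varepsilon/2<z<1$. Fix a large $A$. In the middle third of $I_n$, measured in the $\ell$ scale of $F$, choose levels $\ell_1<\dots<\ell_J$ with spacing $2A$ and $J\asymp L$. Let the subscript $j$ denote evaluation at $\ell_j$. Then $p_j\le e^{-cL}$ and $np_j\ge e^{cL}$.

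Put
$$D_j=(u_{\ell_j-A},u_{\ell_j+A}],\qquad q_j=\{\varphi_j-E(\varphi_j\mid D_j)\}\mathbb 1_{D_j}.$$
We have $E\varphi_j=\sqrt{p_j}$ and $F(D_j)\ge p_j(e^{2A/K}-1-K^2)$. With Lemma 1(f), this gives
$$\|q_j\|\le1,\qquad \|q_j-\varphi_j\|\le Ce^{-cA},\qquad \sum_{i\ne j}|\langle\varphi_j,q_i\rangle|\le Ce^{-cA}.$$
Also $\sup|q_j|\le e^{2KA}p_j^{-1/2}$.

For $\omega\in\{-1,1\}^J$, define
$$dG_\omega=\Big(1+hn^{-1/2}\sum_j\omega_jq_j\Big)dF.$$
These densities tend to 1 uniformly, so eventually $G_\omega\in\mathcal N$. Since $J\|f_j-\varphi_j\|\to0$, uniformly in $j$ and $\omega$,
$$\sqrt n\,E_{G_\omega}f_j(Y)=h\{\omega_j+O(e^{-cA})+o(1)\}.\tag{15}$$

The arguments for (12) and (13) apply with $G_\omega$ in place of the empirical law. They give $\xi_{\tau_j}(G_\omega)-u_j=o(\sigma_j)$ and $s_{G_\omega}(\tau_j)\sim s_j$. Set
$$\Delta_j(\theta)=\frac{\sqrt n}{s_j}\int_{u_j}^\theta(a_j\bar F+b_j).$$
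Since $\bar G_\omega/\bar F\to1$ uniformly, $\Delta_j(\xi_{\tau_j}(G_\omega))$ has the form of the right side of (15). Likewise, the interval $\Delta_j(J_n(\tau_j))$ has length $\{1+o(1)\}w_{G_\omega}(\tau_j,J_n(\tau_j))$.

Thus, for large $A$ and $n$, on the event in (ii) the midpoint of $\Delta_j(J_n(\tau_j))$ has sign $\omega_j$ for every $j$. It suffices to show that, under the uniform prior, the probability of recovering $\omega$ tends to zero.

Condition on which observations fall in which $D_j$. The law of this allocation does not depend on $\omega$. By Chebyshev's inequality, all counts lie within a factor $1\pm1/L$ of $nF(D_j)$, with probability tending to one. Given the allocation, the $J$ testing problems are independent. The best recovery probability is therefore $\prod_j(1-e_j)$, where $e_j$ is the $j$th Bayes error.

In problem $j$, the log-likelihood ratio is a sum of terms $\log\{(1+hq_j/\sqrt n)/(1-hq_j/\sqrt n)\}$, which are uniformly $o(1)$. When $\omega_j=1$, Taylor expansion shows that the sum has mean $\{2+o(1)\}h^2\|q_j\|^2$ and variance $\{4+o(1)\}h^2\|q_j\|^2$. By Kolmogorov's bound, it is negative with probability at least $L^{-z^2+o(1)}$. Hence $\sum_je_j\ge L^{1-z^2+o(1)}\to\infty$, and the product tends to zero. ∎

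### A.5 Proof of Theorem 3

Write $\Sigma_n(\ell)=\sum_{i\le n}f_\ell(Y_i)$ and $U_n(\ell)^2=\sum_{i\le n}f_\ell(Y_i)^2$, so that $S/Q=\Sigma_n/U_n$. For a large integer $N$, put
$$\lambda=\lambda_N,\qquad \eta=(\lambda/k_N)^{(r-2)/(4r)}\to0,\qquad \Lambda=\eta\sqrt{N/\lambda}.$$
Call an observation *large* for the level $\ell$ if $H_\ell(Y_i)>\Lambda$. At levels up to $\tau_N$ we have $Np\ge ck_N$, so Lemma 1(e) gives
$$E(H_\ell^2;H_\ell>\Lambda)\le C\eta^{r+2},\quad NE(H_\ell;H_\ell>\Lambda)=o(\sqrt{N\lambda}),\quad NP(H_\ell>\Lambda)\le C\eta^r\lambda.\tag{16}$$

**Step 1: upper bound.** Fix $q>1$, a small $h\in(0,1)$ and $z>\sqrt{1+\kappa}$. Let $N=N_j=\lceil q^j\rceil$, and consider $N_{j-1}<n\le N$. By (M) and Proposition 1(ii), the sets $I_n$ lie in one $\ell$-interval of length $L_N+O(1)$, ending at the level $\tau_N$. Cover it by $(\log N)^{\kappa+o(1)}$ cells $[\ell_0,\ell_0+h]$. In each cell, define large observations through $H_{\ell_0}$.

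By (16),
$$\Sigma_n(\ell)=M_n(\ell)+R_n(\ell)+o(\sqrt{N\lambda}),\tag{17}$$
where $R_n$ is the sum over large observations, and $M_n$ is the centred sum of the variables $f_\ell(Y_i)\mathbb 1\{H_{\ell_0}(Y_i)\le\Lambda\}$. Four estimates hold in each cell, for fixed $\epsilon>0$ and large $N$.

- Bernstein's maximal inequality gives
$$P\{\max_{n\le N}|M_n(\ell_0)|>z\sqrt{2N\lambda}\}\le(\log N)^{-z^2+o(1)}.$$

- For each $\ell$ in the cell, $\dot M_n(\ell)$ is a sum of independent centred terms, bounded by $2\Lambda$ and with variance at most $C$. Thus $E\exp\{\sqrt{\lambda/N}\,|\dot M_N(\ell)|\}\le2e^{C\lambda}$. Average this exponential submartingale over the cell, and use the inequalities of Jensen and Doob. For some $C_1$ independent of $h$,
$$P\left\{\max_{n\le N}\int_{\ell_0}^{\ell_0+h}|\dot M_n|>C_1h\sqrt{N\lambda}\right\}\le(\log N)^{-3}.$$

- By (16), more than $\epsilon\lambda$ of the first $N$ observations are large with probability at most $(C\eta^r/\epsilon)^{\epsilon\lambda}\le(\log N)^{-3}$.

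- Consider the partial sums of $f_{\ell_0}^2$, and of $H_{\ell_0}^2$, over non-large observations. By Bernstein's maximal inequality, they deviate from their means by more than $\epsilon N$ with probability at most $4\exp(-c\epsilon^2\lambda/\eta^2)\le(\log N)^{-3}$.

These probabilities are summable over cells and over $j$. Also $|f_\ell^2-f_{\ell_0}^2|\le2hH_{\ell_0}^2$. So almost surely, for large $n$ and uniformly on $I_n$, there are $o(\lambda)$ large observations, and
$$|M_n|\le(z+C_1h)\sqrt{2N\lambda},\qquad U_n^2\ge\{1-Ch-o(1)\}n.\tag{18}$$
By Cauchy–Schwarz, $|R_n|\le o(\sqrt\lambda)\,U_n$. Letting $z\downarrow\sqrt{1+\kappa}$, $h\downarrow0$ and $q\downarrow1$ gives
$$\limsup_n\ \sup_{I_n}\frac{|\Sigma_n|}{U_n\sqrt{2\lambda_n}}\le\sqrt{1+\kappa}\quad\text{a.s.}$$

**Step 2: lower bound.** Take $z>0$ with $\kappa<z^2<1+\kappa$. Choose $\delta,\rho>0$ such that
$$(1+\delta)(z^2-\kappa)<1,\qquad \kappa+z^2<2z^2/(1+\rho).$$
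Now let $N=N_j=\lceil\exp(j^{1+\delta})\rceil$. By Lemma 1(f), $I_N$ contains $(\log N)^{\kappa+o(1)}$ equally spaced levels whose functions $f_\ell$ have pairwise correlations at most $\rho$.

For each such level, let $A_\ell$ be the event that, among the observations with indices in $(N_{j-1},N]$:

1. at most $\lambda$ are large, and their sum of $f_\ell^2$ is at most $\eta N$;
2. the sum of $f_\ell$ over the others is at least $z\sqrt{2N\lambda}$.

The first requirement has probability tending to one, by (16) and Markov's inequality. Condition on the indices and values of the large observations. The other values $f_\ell(Y_i)$ are then i.i.d. and bounded by $\Lambda$, with mean $o(\sqrt{\lambda/N})$ and variance $1+o(1)$. Kolmogorov's bound gives $P(A_\ell)\ge(\log N)^{-z^2+o(1)}$.

For two different levels, apply Bernstein's inequality to the sum of the two truncated variables, which has variance at most $2+2\rho+o(1)$. This gives
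$$P(A_\ell\cap A_{\ell'})\le(\log N)^{-2z^2/(1+\rho)+o(1)}.$$
By Bonferroni's inequality, $P(\bigcup_\ell A_\ell)\ge(\log N)^{\kappa-z^2+o(1)}$. These unions are independent across $j$ and their probabilities have infinite sum, so almost surely infinitely many occur.

It remains to add the first $N_{j-1}$ observations. The ratio $N_{j-1}/N_j$ decays faster than any power of $j$. By the inequalities of Chebyshev and Markov and the Borel–Cantelli lemma, eventually $|\Sigma_{N_{j-1}}|\le\sqrt N$ and $U_{N_{j-1}}^2\le N/j$ at all chosen levels. As in Step 1, the non-large squares sum to at most $\{1+o(1)\}N$ almost surely. On $A_\ell$, the new large observations contribute at most $\sqrt{\eta N\lambda}$ in modulus to $\Sigma_N$.

Hence, almost surely, for infinitely many $N$ some level in $I_N$ satisfies
$$\Sigma_N\ge\{z-o(1)\}\sqrt{2N\lambda},\qquad U_N^2\le\{1+o(1)\}N.\tag{19}$$
The same argument applies to $-f_\ell$. Let $z\uparrow\sqrt{1+\kappa}$.

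**Step 3: Studentization.** The function $\Psi_n(\tau,\cdot)$ decreases at rate at least $nb$, so $|\tilde\xi_\tau-u|\le|S|/(nb)$. By (13) and Step 1,
$$\left|\frac{\hat Q_n(\tau)}{Q}-1\right|\le\frac{|S|}{Q\sqrt{nb}}=O\big(\sqrt{\lambda_n/k_n}\big)\to0$$
almost surely, uniformly on $I_n$. Thus $T_n=\{1+o(1)\}\Sigma_n/U_n$, and the theorem follows. ∎

### A.6 Proof of Theorem 4

Wellner (1978) shows that $\sup_{t\ge t_n}|\Gamma_n(t)/t-1|\to0$ almost surely if $t_n\downarrow0$ and $nt_n/\lambda_n\to\infty$.

Fix a real $z$, and put $\theta=u\{1+z\sqrt{2V(\gamma)\lambda_n/(nb)}\}$. Then $\theta/u\to1$ uniformly on $I_n$. Wellner's result and (7) give, almost surely and uniformly on $I_n$,
$$\Psi_n(\tau,\theta)/s=\Sigma_n(\ell)-\{z+o(1)\}\sqrt{2n\lambda_n}.$$
The left side has the sign of $Z_n(\tau)-z\sqrt{2\lambda_n}$. It therefore suffices to prove the theorem with $\Sigma_n/\sqrt n$ in place of $Z_n$.

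The lower bounds $\sqrt{1+\kappa}$, for both signs, follow from (19). For the rest we use (17) and (18), so only $R_n$ has to be studied. There are $o(\lambda_n)$ large observations. Cauchy–Schwarz and the strong law of large numbers give
$$\sum_{i\le n,\ Y_i\text{ large}}(1+|Y_i|)=o(\sqrt{n\lambda_n})\quad\text{a.s.},\tag{20}$$
uniformly over cells. Since $f_\ell(y)\ge-C(1+|y|)$, we get $R_n\ge-o(\sqrt{n\lambda_n})$. This proves the assertion for $-Z_n$.

Write $y_n=\xi_{\tau_n}\sqrt{k_n\lambda_n}$, which is eventually nondecreasing. By (7), $y_n\asymp\{n\lambda_nv(\xi_{\tau_n})\}^{1/2}$. By regular variation, multiplying $y_n$ by a positive constant does not affect the convergence of (4).

*Suppose that (4) holds.* The Borel–Cantelli lemma gives $\max_{i\le n}(Y_i)_+=o(y_n)$ almost surely. Potter's bounds give $\bar F(y_n)\ge cn^{-1}(k_n\lambda_n)^{-1/\gamma}$. Summing up to $n$ and using monotonicity, we get $k_n\lambda_n\ge c(\log n)^\gamma$.

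By (16), the expected number of large observations in a cell is then at most $(\log N)^{-c}$. At least $J$ of them occur with probability at most $(\log N)^{-cJ}$. For large $J$ this is summable over cells and over $j$. So almost surely, eventually, every cell has fewer than $J$ large observations. Lemma 1(e), (20) and the monotonicity of $v$ now give
$$R_n\le2J\max_{i\le n}(Y_i)_+\,v(\xi_{\tau_n})^{-1/2}+o(\sqrt{n\lambda_n})=o(\sqrt{n\lambda_n}).$$
The limit superior is therefore $\sqrt{1+\kappa}$.

*Suppose that (4) fails.* For every $A>0$, almost surely $Y_n>Ay_n$ infinitely often. For large such $n$, at the level $\tau_n$, we have $f_\ell(Y_n)\ge cA\sqrt{n\lambda_n}$, so $Y_n$ is large. By (17), (18) and (20), $\Sigma_n\ge(cA-C)\sqrt{n\lambda_n}$. Since $A$ is arbitrary, the limit superior is infinite. ∎
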